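# Tangent vectors at abnormal points: exact conditions of arbitrary order

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the contingent cone to the zero set of a mapping from a Banach space into $\mathbf R^l$. For $C^2$ mappings, tangency of a direction is reduced to inequalities involving only multipliers close to those of small index. The $C^3$ version of this result contains the theorem of Arutyunov and Izmailov. Suppose, in addition, that each connected component of the set of normalized multipliers lies in an open half-space, as is the case under their hypothesis. Then, for every $k\ge3$, we characterize both the Taylor polynomials of order $k$ that force tangency and those that exclude it.

*Keywords:* Contingent cone; Abnormal point; Index of a quadratic form; Higher-order conditions; Sufficiency of jets

## 1. Introduction

Let $X$ be a real Banach space and $\bar x\in S\subset X$. A vector $d$ is *tangent* to $S$ at $\bar x$ if $\bar x+t_jh_j\in S$ for some sequences $t_j\to0+$ and $h_j\to d$. Such vectors form the *contingent cone* $T_S(\bar x)$. They are the directions to be examined in a first-order optimality test, and a tangent vector pointing away from a trivial branch of solutions reveals a bifurcation. In both applications one meets sets of the form
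$$S=\{x\in X\mid F(x)=0\},\qquad F:X\to\mathbf R^l, \tag{1}$$
and wants to recover $T_S(\bar x)$ from the derivatives of $F$ at $\bar x$. Below, derivatives of $F$ written without an argument are taken at $\bar x$.

If $\bar x$ is *normal*, i.e., $F'$ is onto, then $T_S(\bar x)=\ker F'$ by the Lyusternik theorem. In general, $T_S(\bar x)$ is contained in
$$T(\bar x)=\{d\in\ker F'\mid F''[d,d]\in\operatorname{im}F'\}.$$
For $d\in T(\bar x)$, put
$$W=\big(\operatorname{im}F'+F''[d,\ker F']\big)^\perp,\qquad m=\dim W. \tag{2}$$
The equality $m=0$ is 2-regularity in the direction $d$, and it implies tangency [9,17].

For $m>0$ and $F\in C^4$, Arutyunov and Izmailov [7, Theorem 3.1] found a sufficient condition for tangency in terms of a cone of multipliers whose quadratic forms have bounded index. We reproduce it in Section 3. It involves no derivatives beyond the fourth, it can hold only if the cone is pointed, and it is not necessary.

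**Example 1.1.** Let $F(x)=x_1^2-x_2^k$ on $\mathbf R^2$ and $\bar x=0$. The vector $(0,1)$ is tangent, while $(0,-1)$ is tangent exactly for even $k$. Adding a $C^k$ remainder of order $o(|x|^k)$ changes neither fact. The theorem of [7] covers $(0,1)$ for $k=3$. For every $k\ge4$ its cone contains multipliers of both signs, and it gives no information.

Later results on solvability near abnormal points use regular zeros of quadratic and cubic mappings [5,11], regular $\lambda$-truncations [6,8], and $p$-regularity (see the survey [10]). These are sufficient conditions that require some auxiliary linear operator to be onto. In finite dimensions, tangent cones have been computed for the normal forms occurring in generic four-parameter families [14]. Kuo's classical criterion [15] is necessary and sufficient, but for a different property, the determinacy of the topological type of the whole zero set. It is finite-dimensional and allows only isolated singularities.

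Section 3 contains two main results. Theorem 3.1 replaces the equation $F=0$ by inequalities, one for each multiplier near a compact set $\Lambda_r$. Here $r\in\{2,3\}$ and $F\in C^r$. Pointedness is not assumed, and $F$ may vanish to any order along $d$. The theorem of [7] is a special case (Corollary 3.2).

Theorem 3.2 assumes that each connected component of $\Lambda_r$ lies in an open half-space. For every $k\ge r$, it determines exactly when $d$ is tangent for *all* $C^k$ mappings with a given Taylor polynomial of order $k$, and when it is tangent for *none*. For $k>r$, one of these two cases occurs unless $F^{(k)}[d]^k$ lies on finitely many Lipschitz hypersurfaces. The half-space assumption holds under the hypothesis of [7]. It also holds in all directions when $F'$ has corank one, or when $F''$ satisfies a rank condition (Proposition 3.1). Under this assumption, no test based on finitely many derivatives at $\bar x$ can certify a direction that our conditions miss at all orders (Corollary 3.3). They can apply even if every zero of $F$ is abnormal (Example 3.2).

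Several ideas come from earlier work. Multipliers of bounded index are due to Arutyunov, as is the use of pointedness (2-normality) to close the gap between necessary and sufficient second-order optimality conditions; see [3]. Higher-order conditions were applied to tangent vectors in [4], which we know only through its description in [7]. The rescaling of $F$ is that of [7]. The use of negative subspaces parametrized by the sphere of multipliers goes back to Agrachev [1]; see also [2, Chapter 20]. Modifying a Taylor polynomial along a sequence of scales is customary in the theory of sufficiency of jets [12,15]. The tool that replaces optimality conditions in our argument is a solvability theorem, proved in Section 2.

We write $\langle\cdot,\cdot\rangle$ for Euclidean inner products and for the duality pairing, $|\cdot|$ for Euclidean norms, and $F^{(k)}[h]^k$ for $F^{(k)}[h,\dots,h]$. The *index* $\operatorname{ind}q$ of a quadratic form is the supremum of the dimensions of subspaces on which $q$ is negative definite. When finite, it is also the least codimension of a subspace on which $q\ge0$, so it is subadditive. We put $\operatorname{rank}q=\operatorname{ind}q+\operatorname{ind}(-q)$. Half-spaces are bounded by hyperplanes through the origin. The empty set counts as a neighborhood of itself.

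## 2. Solvability and multipliers of small index

For the moment, let $W$ be any Euclidean space of dimension $m\ge1$, with unit sphere $\Sigma$. Let $H$ map a neighborhood of $\bar z=(0,d)\in\mathbf R\times X$ into $W$, with $H(\bar z)=0$. We write $z=(t,h)$ and assume that $H$, $H_h$ and $H_{hh}$ exist and are continuous in $z$. Let $e\in W$, and assume that either $e=0$, or $H_t$ exists, is continuous, and satisfies $H_t(\bar z)=e$. Put
$$\Lambda=\{\lambda\in\Sigma\mid \langle\lambda,e\rangle\ge0,\ \operatorname{ind}\langle\lambda,H_{hh}(\bar z)\rangle\le m-1\}.$$

**Theorem 2.1.** *Let $U$ be a compact neighborhood of $\Lambda$ in $\Sigma$. Suppose that continuous mappings $z_j:U\to(0,\infty)\times X$ converge uniformly to $\bar z$ and satisfy*
$$\langle\lambda,H(z_j(\lambda))\rangle\le0,\qquad\forall\lambda\in U. \tag{3}$$
*Then $H$ has zeros $(t,h)$ with $t>0$ arbitrarily close to $\bar z$.*

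**Proof.** We extend (3) to the whole sphere, up to an arbitrarily small error, and then apply the Brouwer theorem.

*Step 1: constants independent of $j$.* The sphere is covered by the open sets
$$\operatorname{int}U,\qquad\{\lambda\mid\operatorname{ind}\langle\lambda,H_{hh}(\bar z)\rangle\ge m\},\qquad\{\lambda\mid\langle\lambda,e\rangle<0\}.$$
Let $\chi_0,\chi_1,\chi_2$ be a subordinate continuous partition of unity, and let $K_i=\operatorname{supp}\chi_i$.

For each $\lambda\in K_1$, the form $\langle\lambda,H_{hh}(\bar z)\rangle$ is negative definite on an $m$-dimensional subspace, and the same subspace serves for nearby $\lambda$. Hence finitely many subspaces serve all of $K_1$. Let $E\subset X$ be their sum, equipped with an inner product, and let $B_\lambda$ be the symmetric operator on $E$ representing the form. By compactness, there is $c>0$ such that $B_\lambda$ has at least $m$ eigenvalues less than $-4c$ for $\lambda\in K_1$, and $\langle\lambda,e\rangle\le-2c$ for $\lambda\in K_2$. Choose a ball $V$ centered at $\bar z$ such that, for $z\in V$,
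$$\big|(H_{hh}(z)-H_{hh}(\bar z))[v,v]\big|\le2c|v|^2\quad(v\in E),\qquad\langle\lambda,H_t(z)\rangle\le-c\quad(\lambda\in K_2). \tag{4}$$
If $e=0$, then $K_2$ is empty and the second requirement is void.

*Step 2: a compact set.* By Dugundji's theorem [13], a continuous mapping from a closed subset of a metric space into a normed space has a continuous extension with values in the convex hull of its range. Extend $z_j$ to $\Sigma$ in this way; if $U=\emptyset$, take $z_j\equiv(1/j,d)$. The extensions have positive first component and converge uniformly to $\bar z$. Define $s_j\ge0$ by
$$cs_j^2=\max_{\lambda\in\Sigma}|H(z_j(\lambda))|,$$
so that $s_j\to0$. Fix a point $z_j^0\in z_j(\Sigma)$, and let $Z_j$ be the union of the segments joining $z_j^0$ to the points of
$$z_j(\Sigma)+[0,s_j^2]\times\{v\in E\mid|v|\le s_j\}.$$
The sets $Z_j$ are compact, lie in $\{t>0\}$, and shrink to $\bar z$. It suffices to find a zero in $Z_j$ whenever $Z_j\subset V$. We fix such a $j$, omit it from the notation, and take any $\varepsilon>0$.

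*Step 3: a continuous field of descent directions.* This step is needed only if $K_1\ne\emptyset$. Let $g(\lambda)\in E$ be the gradient at $v=0$ of the function $v\mapsto\langle\lambda,H(z(\lambda)+(0,v))\rangle$ on $E$. Since $g$ is continuous, there is a Lipschitz mapping $\tilde g:\Sigma\to E$ with $|\tilde g-g|\le\varepsilon$.

Let $M_\lambda$ be the positive part of the operator $-B_\lambda-4cI$. It is Lipschitz in $\lambda$, because taking the positive part is the metric projection onto the positive semidefinite cone in the Frobenius norm. For $\lambda\in K_1$, the rank of $M_\lambda$ is at least $m$, and $\langle B_\lambda v,v\rangle\le-4c|v|^2$ on $\operatorname{im}M_\lambda$.

We claim that for almost every $a\in E$,
$$M_\lambda(\tilde g(\lambda)+a)\ne0,\qquad\forall\lambda\in K_1. \tag{5}$$
Given $\lambda^0\in K_1$, choose an $m$-dimensional subspace $E_0\subset\operatorname{im}M_{\lambda^0}$, with orthogonal projector $P_0$. The operator $P_0M_\lambda|_{E_0}$ is invertible for $\lambda$ in a neighborhood $O$ of $\lambda^0$ in $\Sigma$. Write $a=a_0+a_1\in E_0\oplus E_0^\perp$. If $M_\lambda(\tilde g(\lambda)+a)=0$ for some $\lambda\in O$, then
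$$a_0=-(P_0M_\lambda|_{E_0})^{-1}P_0M_\lambda(\tilde g(\lambda)+a_1).$$
All such $a$ therefore lie in a locally Lipschitz image of $O\times E_0^\perp$, a manifold of dimension $(m-1)+(\dim E-m)<\dim E$. They form a null set. Finitely many neighborhoods $O$ cover $K_1$, which proves the claim.

Take $a$ satisfying (5) with $|a|\le\varepsilon$, and set
$$v(\lambda)=-\frac{M_\lambda(\tilde g(\lambda)+a)}{|M_\lambda(\tilde g(\lambda)+a)|},\qquad\lambda\in K_1.$$
As $M_\lambda$ is positive semidefinite, $\langle\tilde g(\lambda)+a,v(\lambda)\rangle\le0$. Consequently,
$$\langle g(\lambda),v(\lambda)\rangle\le2\varepsilon,\qquad\langle B_\lambda v(\lambda),v(\lambda)\rangle\le-4c. \tag{6}$$

*Step 4: the fixed point.* Define a continuous mapping $\psi:\Sigma\to Z$ by
$$\psi(\lambda)=z(\lambda)+\big(s^2\chi_2(\lambda),\ s\sqrt{\chi_1(\lambda)}\,v(\lambda)\big),$$
where $\sqrt{\chi_1}\,v$ is taken to be zero off $K_1$. Move from $z(\lambda)$ to $\psi(\lambda)$ first in $h$ and then in $t$. Taylor's formula, (4) and (6) give
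$$\langle\lambda,H(\psi(\lambda))\rangle\le\langle\lambda,H(z(\lambda))\rangle+2\varepsilon s-cs^2\big(\chi_1(\lambda)+\chi_2(\lambda)\big)\le2\varepsilon s. \tag{7}$$
For $\lambda\in U$, the last inequality follows from (3). For $\lambda\notin U$, it follows from $\chi_1+\chi_2=1$ and the definition of $s$.

Extend $\psi$ to the unit ball of $W$ by $\psi(\alpha\lambda)=\alpha\psi(\lambda)+(1-\alpha)z^0$, $0\le\alpha\le1$. Its values remain in $Z$. Suppose that $|H|>2\varepsilon s$ on $Z$. Then $H\circ\psi/|H\circ\psi|$ maps the ball continuously into $\Sigma$, so it has a fixed point $\lambda\in\Sigma$. At this point $\langle\lambda,H(\psi(\lambda))\rangle=|H(\psi(\lambda))|>2\varepsilon s$, contrary to (7). Thus $\min_Z|H|\le2\varepsilon s$. Neither $Z$ nor $s$ depends on $\varepsilon$, and hence $\min_Z|H|=0$. □

We now return to (1). Let $F$ be of class $C^r$ near $\bar x\in S$, where $r\in\{2,3\}$. Let $d\in T(\bar x)$, let $W$ and $m$ be given by (2), and let $\Sigma$ be the unit sphere of $W$. Denote by $R$ the orthogonal projector onto $\operatorname{im}F'$, and put $P=I-R$ and
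$$A\xi=F'\xi+PF''[d,\xi],\qquad q_\lambda(\xi)=\langle\lambda,F''[\xi,\xi]\rangle\quad(\lambda\in W).$$
The form $q_\lambda$ is always considered on $\ker A$. If $r=3$, choose $w$ with $F'w+\frac12F''[d,d]=0$, and put
$$\eta=\tfrac12RF''[d,d]+\tfrac16PF'''[d]^3,\qquad\zeta=F''[d,w]+\tfrac16F'''[d]^3.$$
For $\lambda\in W$, the number $\langle\lambda,\zeta\rangle$ does not depend on $w$.

Let $Y=A(\ker F')=PF''[d,\ker F']$. Then $\operatorname{im}P$ is the orthogonal sum of $Y$ and $W$. If $A\xi\in W$, then $F'\xi=RA\xi=0$, and so $A\xi\in Y\cap W=\{0\}$. Moreover, $\operatorname{im}A+W$ contains $\operatorname{im}P$, and $R(\operatorname{im}A)=\operatorname{im}R$. It follows that
$$\mathbf R^l=\operatorname{im}A\oplus W.$$
Let $\pi$ be the projector onto $W$ along $\operatorname{im}A$. Then $\pi P$ is the orthogonal projector onto $W$. For $r=3$ we also have $\eta+Aw=P\zeta$. Hence, for $\lambda\in W$ and $y\in\mathbf R^l$,
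$$\langle\lambda,\pi Py\rangle=\langle\lambda,y\rangle,\qquad\langle\lambda,\pi\eta\rangle=\langle\lambda,\zeta\rangle\quad(\text{if }r=3). \tag{8}$$
Finally, for $(t,h)$ near $\bar z=(0,d)$, set
$$G(t,h)=\int_0^1\Big(RF'(\bar x+\alpha th)h+(1-\alpha)PF''(\bar x+\alpha th)[h,h]\Big)\,d\alpha. \tag{9}$$
For $t\ne0$, this equals $t^{-1}RF(\bar x+th)+t^{-2}PF(\bar x+th)$.

**Lemma 2.1.** *Near $\bar z$ there are continuous mappings $\hat h$ into $X$ and $H$ into $W$, with $\hat h(\bar z)=d$ and $H(\bar z)=0$, that have the following properties.*

(i) *$F(\bar x+t\hat h(t,h))=t^2H(t,h)$.*

(ii) *$H_h$ and $H_{hh}$ are continuous, and $\langle\lambda,H_{hh}(\bar z)[\xi,\xi]\rangle=q_\lambda(\xi)$ for $\lambda\in W$, $\xi\in\ker A$. If $r=3$, then $H_t$ is continuous and $H_t(\bar z)=\pi\eta$.*

(iii) *$|H(z)-\pi G(z)|\le o(1)\,|(I-\pi)G(z)|$ as $z\to\bar z$.*

(iv) *For $y=F(\bar x+th)$ and $t>0$, one has $|t^2H(t,h)-\pi Py|\le o(1)\operatorname{dist}(y,W)$ as $(t,h)\to\bar z$.*

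**Proof.** Differentiating separately for $t\ne0$ and for $t=0$, we obtain
$$G_h=RF'(\bar x+th)+\int_0^1PF''(\bar x+\alpha th)[h,\cdot]\,d\alpha,\qquad G_{hh}=(tR+P)F''(\bar x+th).$$
Both are continuous, $G(\bar z)=0$, and $G_h(\bar z)=A$. If $r=3$, then (9) shows that $G\in C^1$ and $G_t(\bar z)=\eta$.

Let $J:\operatorname{im}A\to X$ be a linear right inverse of $A$, and consider the equation
$$(I-\pi)G(t,h+Ju)=0,\qquad u\in\operatorname{im}A.$$
The derivative of its left-hand side in $u$ at $(\bar z,0)$ is the identity. The implicit function theorem yields a continuous solution $u(z)$ with $|u(z)|\le2|(I-\pi)G(z)|$ near $\bar z$. By implicit differentiation, $u_h$ and $u_{hh}$ are continuous, $u_h(\bar z)=-A$, and $u_t$ is continuous if $r=3$. Put
$$\hat h=h+Ju,\qquad H=G(t,\hat h)=\pi G(t,\hat h).$$

Since $G(t,\hat h)\in W\subset\operatorname{im}P$, (i) holds. The chain rule and $\pi A=0$ give (ii), in view of (8). The mean value theorem, $\pi G_h(\bar z)=0$ and the bound on $u$ give (iii).

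For (iv), write $y=y'+y''\in W\oplus W^\perp$. Then $t^2G=y'+Py''+tRy''$, and $Py''\in Y\subset\operatorname{im}A$. Therefore $t^2\pi G=y'+t\pi Ry''$ and $t^2(I-\pi)G=O(|y''|)$. It remains to use (iii). □

## 3. Tangent vectors

We keep the assumptions and notation of Lemma 2.1 and, to exclude a trivial case, take $d\ne0$. Define the compact sets
$$\Lambda_2=\{\lambda\in\Sigma\mid\operatorname{ind}q_\lambda\le m-1\},\qquad\Lambda_3=\{\lambda\in\Lambda_2\mid\langle\lambda,\zeta\rangle\ge0\}.$$
The set $\Lambda_r$ depends only on $d$ and on the derivatives of $F$ at $\bar x$ of order at most $r$.

**Theorem 3.1.** *Let $r\in\{2,3\}$, $F\in C^r$ and $d\in T(\bar x)\setminus\{0\}$. Fix any $\delta>0$ and any compact neighborhood $U$ of $\Lambda_r$ in $\Sigma$. Then $d\in T_S(\bar x)$ if and only if there are continuous mappings $(t_j,h_j):U\to(0,\infty)\times X$, converging uniformly to $(0,d)$, such that the points $x_j(\lambda)=\bar x+t_j(\lambda)h_j(\lambda)$ satisfy*
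$$\langle\lambda,F(x_j(\lambda))\rangle+\delta\operatorname{dist}\big(F(x_j(\lambda)),W\big)\le0,\qquad\forall\lambda\in U. \tag{10}$$
*In particular, $d\in T_S(\bar x)$ if $\Lambda_r=\emptyset$.*

**Proof.** Necessity is immediate: take $x_j\in S$ independent of $\lambda$.

If $m=0$, then $H=0$, and tangency follows from Lemma 2.1(i). Let $m\ge1$. By (8), (10) and Lemma 2.1(iv), the mappings $z_j=(t_j,h_j)$ satisfy (3) for large $j$. Put $e=0$ if $r=2$, and $e=\pi\eta$ if $r=3$. By (8) and Lemma 2.1(ii), the set $\Lambda$ of Theorem 2.1 is contained in $\Lambda_r$. That theorem gives zeros of $H$ with $t>0$ that converge to $\bar z$. By Lemma 2.1(i), the corresponding points $\bar x+t\hat h$ belong to $S$. □

We shall use the following observation. Suppose that every connected component $\Gamma$ of $\Lambda_r$ is given an open neighborhood $O_\Gamma$. Then there are finitely many disjoint nonempty compact sets $U_1,\dots,U_n\subset\Sigma$, each contained in some $O_\Gamma$, whose union is a neighborhood of $\Lambda_r$. We call them *pieces*.

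Indeed, a component of a compact metric space is the intersection of its open-and-closed neighborhoods, so one of these lies in $O_\Gamma$. Take a finite subcover of $\Lambda_r$, make its members disjoint, discard the empty ones, and enlarge the rest slightly. Each component lies in a single piece.

**Corollary 3.1.** *Under the assumptions of Theorem 3.1, suppose that for each connected component $\Gamma$ of $\Lambda_r$ there are $t_j\to0+$, $h_j\to d$, $\rho_j>0$ and $y\in\mathbf R^l$, all depending on $\Gamma$, such that*
$$\rho_j^{-1}F(\bar x+t_jh_j)\to y,\qquad\langle\lambda,y\rangle<0\quad\forall\lambda\in\Gamma. \tag{11}$$
*Then $d\in T_S(\bar x)$.*

**Proof.** Choose pieces for the neighborhoods $O_\Gamma=\{\lambda\mid\langle\lambda,y\rangle<0\}$. On each piece, use the corresponding sequence as a sequence of constant mappings. Then (10) holds for small $\delta$ and all large $j$. □

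To compare this with [7], let $F\in C^4$ and
$$Q(\xi,\tau)=\tfrac12PF''[\xi,\xi]+\tau RF''[d,\xi]+\tfrac\tau2PF'''[d,d,\xi]+\tfrac{\tau^2}{6}RF'''[d]^3+\tfrac{\tau^2}{24}PF^{(4)}[d]^4.$$
Let $\mathcal Y$ consist of the nonzero $\mu\in(\operatorname{im}A)^\perp$ such that $\langle\mu,\eta\rangle\ge0$ and $\langle\mu,Q\rangle\ge0$ on some subspace of $\{(\xi,\tau)\mid A\xi+\tau\eta=0\}$ of codimension at most $l$ in $X\times\mathbf R$. Theorem 3.1 of [7] states that $d$ is tangent if $\mathcal Y=\emptyset$, or if some $(\xi,\tau)$ satisfies
$$A\xi+\tau\eta=0,\qquad\langle\mu,Q(\xi,\tau)\rangle<0\quad\forall\mu\in\mathcal Y. \tag{12}$$

**Corollary 3.2.** *The hypothesis of* [7, Theorem 3.1] *implies that of Corollary 3.1 with $r=3$, and with a single vector $y$ for all components.*

**Proof.** We may assume that $\Lambda_3\ne\emptyset$. For $\lambda\in\Lambda_3$, the vector $\mu=\pi^*\lambda$ is nonzero and orthogonal to $\operatorname{im}A$. By (8), $\langle\mu,\eta\rangle\ge0$ and $\langle\mu,Q(\xi,0)\rangle=\frac12q_\lambda(\xi)$ on $\ker A$. The form $q_\lambda$ is nonnegative on a subspace $L$ of codimension at most $m-1$ in $\ker A$. As $\ker A$ has codimension $l-m$ in $X$, the subspace $L\times\{0\}$ has codimension at most $l$ in $X\times\mathbf R$. Thus $\mu\in\mathcal Y$.

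In particular, $\mathcal Y\neq\emptyset$, so some $(\xi,\tau)$ satisfies (12). Changing its sign if necessary, we take $\tau\ge0$. The vector $y=\pi Q(\xi,\tau)$ satisfies $\langle\lambda,y\rangle<0$ on $\Lambda_3$.

By (9), $G\in C^2$, and the linear and quadratic terms of its Taylor expansion at $\bar z$ are $A\xi+\tau\eta$ and $Q(\xi,\tau)$. For small $s>0$, take $t=s\tau+s^3>0$ and $h=d+s\xi$. Then $G(t,h)=s^2Q(\xi,\tau)+o(s^2)$. Parts (i) and (iii) of Lemma 2.1 give $F(\bar x+t\hat h)=t^2s^2(y+o(1))$, which is (11). □

We next turn to necessary and sufficient conditions in terms of derivatives at $\bar x$. They require the following assumption.

**(P)** *Each connected component of $\Lambda_r$ lies in an open half-space of $W$.*

By Corollary 3.2, (P) holds with $r=3$ whenever the theorem of [7] applies. It also holds in the following situations.

**Proposition 3.1.** *Assumption* (P) *holds if $m\le1$, or if $\operatorname{rank}q_\lambda\ge m^2$ for all $\lambda\in\Sigma$. In particular, let $\kappa=l-\operatorname{rank}F'$. Then* (P) *holds for every $d\in T(\bar x)\setminus\{0\}$ if $\kappa\le1$, or if the form $\langle\lambda,F''\rangle$ has rank at least $\kappa^2$ on $\ker F'$ for every nonzero $\lambda\in(\operatorname{im}F')^\perp$.*

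**Proof.** Since $\Lambda_3\subset\Lambda_2$, it is enough to take $r=2$. If $m\le1$, all components are points.

Suppose that $\Lambda_2$ lies in no open half-space. Then $0\in\operatorname{conv}\Lambda_2$. By the Carathéodory theorem, there is $\lambda\in\Lambda_2$ such that $-\lambda$ is a nonnegative combination of at most $m$ elements of $\Lambda_2$. Hence $\operatorname{ind}(-q_\lambda)\le m(m-1)$, and $\operatorname{rank}q_\lambda\le m^2-1$. This proves the first assertion.

The subspace $\ker A$ has codimension $\dim Y=\kappa-m$ in $\ker F'$. Restriction to it lowers the rank of a form by at most $2(\kappa-m)$. Finally, $\kappa^2-2(\kappa-m)\ge m^2$ for $1\le m\le\kappa$. □

Under (P), choose pieces $U_1,\dots,U_n$ and vectors $y_i\in W$ with $\langle\lambda,y_i\rangle\ge1$ on $U_i$. Set
$$\sigma_i(y)=\max_{\lambda\in U_i}\langle\lambda,y\rangle+\operatorname{dist}(y,W).$$
These functions are positively homogeneous and Lipschitz with constant $2$. For $s\ge0$,
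$$\sigma_i(y+sy_i)\ge\sigma_i(y)+s,\qquad\sigma_i(y-sy_i)\le\sigma_i(y)-s. \tag{13}$$
Theorem 3.1, applied to mappings that are constant on each piece, shows that
$$d\in T_S(\bar x)\iff d\text{ is tangent at }\bar x\text{ to each of the sets }\{x\mid\sigma_i(F(x))\le0\}. \tag{14}$$
Thus the system of $l$ equations is replaced by $n$ scalar inequalities, which can be examined separately.

For $F\in C^k$, $k\ge r$, let $p_k(\xi)=\sum_{\nu=1}^kF^{(\nu)}[\xi]^\nu/\nu!$. A *$k$-realization* is a $C^k$ mapping $\tilde F$, defined near $\bar x$, such that $\tilde F(\bar x+\xi)=p_k(\xi)+o(\|\xi\|^k)$. We say that $d$ is *tangent for* $\tilde F$ if it is tangent to $\tilde F^{-1}(0)$ at $\bar x$. All $k$-realizations share $W$ and $\Lambda_r$, so (14) holds for each of them with the same functions $\sigma_i$. Define
$$\theta_k(\varepsilon)=\max_{1\le i\le n}\ \liminf_{t\to0+}\ \inf_{\|h-d\|\le\varepsilon}\frac{\sigma_i(p_k(th))}{t^k}\in[-\infty,+\infty],$$
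with $\max\emptyset=-\infty$. This function is nonincreasing in $\varepsilon>0$, so the limit $\theta_k(0+)$ exists.

**Theorem 3.2.** *Let $r\in\{2,3\}$, $k\ge r$, $F\in C^k$ and $d\in T(\bar x)\setminus\{0\}$, and assume* (P).

(a) *The vector $d$ is tangent for every $k$-realization if and only if $\theta_k(\varepsilon)<0$ for all $\varepsilon>0$.*

(b) *It is tangent for at least one $k$-realization if and only if $\theta_k(\varepsilon)\le0$ for all $\varepsilon>0$.*

(c) *Let $k>r$. There is a union $D\subset\mathbf R^l$ of at most $n$ Lipschitz graphs over hyperplanes, determined by $d$, the pieces and the derivatives of order less than $k$, with the following property. If $F^{(k)}[d]^k\notin D$, then*
$$d\in T_S(\bar x)\iff\theta_k(0+)<0.$$

**Proof.** We first describe the realizations to be used. Fix $x^*\in X^*$ with $\langle x^*,d\rangle=1$. Fix also a $C^\infty$ function $\beta\ge0$ on $\mathbf R$, supported in $(1/8,4)$ and equal to $1$ on $[1/4,2]$. Given numbers $\tau_j>0$ with $\tau_{j+1}\le\tau_j/2$ and vectors $b_j\to0$ in $\mathbf R^l$, put
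$$\omega(s)=\sum_j\tau_j^k\,\beta(s/\tau_j)\,b_j,\qquad\tilde F(\bar x+\xi)=p_k(\xi)+\omega(\langle x^*,\xi\rangle). \tag{15}$$
The function $\omega$ vanishes for $s\le0$. The sum is locally finite for $s>0$, and each such $s$ lies in the supports of at most five terms. Hence $\omega^{(\nu)}(s)=o(s^{k-\nu})$ as $s\to0+$, for $0\le\nu\le k$. Thus $\omega\in C^k$, and $\tilde F$ is a $k$-realization.

(a) Suppose that $\theta_k(\varepsilon)<0$ for all $\varepsilon$. Any $k$-realization satisfies $\tilde F(\bar x+th)=p_k(th)+o(t^k)$ uniformly for bounded $h$. So for every $i$ and $\varepsilon$, there are $t\in(0,\varepsilon)$ and $h$ with $\|h-d\|\le\varepsilon$ such that $\sigma_i(\tilde F(\bar x+th))<0$. By (14), $d$ is tangent for $\tilde F$.

Conversely, suppose that the lower limit in the definition of $\theta_k(\varepsilon)$ is nonnegative for some $i$ and $\varepsilon$. Decreasing $\varepsilon$, we may assume that $\langle x^*,h\rangle\in[1/2,2]$ whenever $\|h-d\|\le\varepsilon$. There are positive numbers $a_j\to0$ such that, for large $j$,
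$$\sigma_i(p_k(th))>-a_jt^k\qquad\text{whenever }0<t\le2^{-j},\ \|h-d\|\le\varepsilon.$$
Use (15) with $\tau_j=2^{-j}$ and $b_j=a_jy_i$. Let $\|h-d\|\le\varepsilon$ and $\tau_{j+1}<t\le\tau_j$, with $j$ large. Then $\langle x^*,th\rangle/\tau_j\in[1/4,2]$, and (13) gives
$$\sigma_i(\tilde F(\bar x+th))\ge\sigma_i(p_k(th))+a_j\tau_j^k>0.$$
Hence $\tilde F(\bar x+th)\ne0$ for all such $t$ and $h$, and $d$ is not tangent for $\tilde F$.

(b) If $d$ is tangent for some $k$-realization, then $p_k(t_jh_j)=o(t_j^k)$ for some $t_j\to0+$ and $h_j\to d$. Therefore $\theta_k(\varepsilon)\le0$ for all $\varepsilon$.

Conversely, assume these inequalities. The case $n=0$ is covered by (a). Otherwise, let $i(j)$ run cyclically through $1,\dots,n$. Choose successively $\tau_j>0$ and $h_j$ such that
$$\tau_{j+1}\le\tau_j/32,\qquad\|h_j-d\|\le1/j,\qquad\sigma_{i(j)}(p_k(\tau_jh_j))\le\tau_j^k/j.$$
Use (15) with $b_j=-y_{i(j)}/j$. The terms of $\omega$ now have disjoint supports, so $\tilde F(\bar x+\tau_jh_j)=p_k(\tau_jh_j)+\tau_j^kb_j$ for large $j$. By (13), $\sigma_{i(j)}(\tilde F(\bar x+\tau_jh_j))\le0$. Each index $i$ occurs infinitely often, and (14) shows that $d$ is tangent for $\tilde F$.

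(c) Since $k>r$, the functions $\sigma_i$ do not depend on $F^{(k)}$. For $c\in\mathbf R^l$, put
$$\varphi_i(c)=\liminf_{t\to0+,\ h\to d}\sigma_i\big(t^{-k}p_{k-1}(th)+c/k!\big).$$
As $\sigma_i$ is Lipschitz and positively homogeneous, $\theta_k(0+)=\max_i\varphi_i(F^{(k)}[d]^k)$. Moreover, $\varphi_i$ is identically $+\infty$, identically $-\infty$, or finite and Lipschitz.

In the last case, (13) yields $\varphi_i(c+sy_i)\ge\varphi_i(c)+s/k!$ for $s\ge0$. Thus $\varphi_i$ has exactly one zero on each line parallel to $y_i$, and this zero depends on the line in a Lipschitz manner. In other words, $\varphi_i^{-1}(0)$ is a Lipschitz graph over $y_i^\perp$.

Let $D=\bigcup_i\varphi_i^{-1}(0)$. If $F^{(k)}[d]^k\notin D$, then $\theta_k(0+)\ne0$. A negative value gives tangency by (a), and a positive value excludes it by (b). □

One might hope to certify more directions by allowing only $C^\infty$ or analytic remainders. Under (P), this gains at most one order.

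**Corollary 3.3.** *Under the assumptions of Theorem 3.2, suppose that $d$ is tangent for every polynomial $k$-realization of degree at most $k+1$. Then it is tangent for every $k$-realization of class $C^{k+1}$. In particular, if $F\in C^{k+1}$, then $\theta_{k+1}(\varepsilon)<0$ for all $\varepsilon>0$.*

**Proof.** A $k$-realization $\tilde F\in C^{k+1}$ satisfies $|\tilde F(\bar x+th)-p_k(th)|\le Ct^{k+1}$ for small $t>0$ and $h$ near $d$. Fix $i$. By assumption, the polynomial
$$p_k(\xi)+(2C+1)\langle x^*,\xi\rangle^{k+1}y_i$$
has zeros $\xi=t_jh_j$ with $t_j\to0+$ and $h_j\to d$. By (13), $\sigma_i(\tilde F(\bar x+t_jh_j))\le(-1+o(1))t_j^{k+1}$. Now (14) gives the first assertion, and Theorem 3.2(a) gives the second. □

In finite dimensions, the criterion reduces to computing leading coefficients along polynomial curves.

**Corollary 3.4.** *Let $\dim X<\infty$, $F\in C^\infty$ and $d\in T(\bar x)\setminus\{0\}$, and assume* (P). *The following statements are equivalent.*

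(i) *For some $k\ge r$, the vector $d$ is tangent for every $k$-realization.*

(ii) *For each component $\Gamma$ of $\Lambda_r$, there are integers $\nu,N\ge1$ and a polynomial curve $h(s)$ with $h(0)=d$ such that*
$$F(\bar x+s^\nu h(s))=s^Ny+o(s^N),\qquad\langle\lambda,y\rangle<0\quad\forall\lambda\in\Gamma.$$

**Proof.** Assume (ii). By the observation preceding Corollary 3.1, finitely many of the curves serve all components. Take $k\ge r$ at least as large as their exponents $N$. The expansions then hold for every $k$-realization, and Corollary 3.1 applies.

Assume (i), and let $\Gamma\subset U_i$. The polynomial $p_{k+1}(\xi)+\langle x^*,\xi\rangle^{k+1}y_i$ defines a $k$-realization. Hence the pairs $(t,h)$ with $t>0$ for which it vanishes at $\xi=th$ accumulate at $(0,d)$. By the curve selection lemma [16, Lemma 3.1], there is an analytic curve $(t(s),h(s))$ that starts at $(0,d)$ and consists of such pairs for small $s>0$. After reparametrization, $t(s)=s^\nu$. Then
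$$F(\bar x+s^\nu h(s))=-s^Ny_i+o(s^N),\qquad N=\nu(k+1).$$
Truncating $h$ at degree $N$ preserves this expansion. □

**Example 3.1.** Let $X=(\mathbf R^l)^l\times\mathbf R$, with points $(u_1,\dots,u_l,x)$, and let $\bar x=0$, $d=(0,1)$ and
$$F_i(u,x)=|u_i|^2+f_i(u,x),\qquad i=1,\dots,l.$$
Here $f$ is any $C^2$ mapping that vanishes at $0$ together with its first two derivatives. We have $W=\mathbf R^l$, and $\Lambda_2$ consists of the nonnegative unit vectors. By Corollary 3.1, $d$ is tangent whenever $f(0,t)/|f(0,t)|$ has, as $t\to0+$, a cluster point with all coordinates negative. Nothing more is required of the dependence of $f$ on $u$. The function $f(0,t)$ may vanish to a fractional or infinite order.

The neighborhood $U$ in Theorem 3.1 cannot be replaced by $\Lambda_r$ itself. To see this, take $l=2$, $F_2=|u_2|^2-x^3$ and $F_1=|u_1|^2+x^6+xF_2$. Both coordinates of $F(td)=(t^6-t^4,-t^3)$ are negative for $0<t<1$, but $S=\{0\}$.

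**Example 3.2.** Let $X=\mathbf R^5$, $\bar x=0$, $d=(0,0,0,0,1)$ and
$$F(x)=(x_1^2+x_2^2-x_3^2-x_4^2,\ x_1^3).$$
Here $\Lambda_2=\Lambda_3=\{(0,1),(0,-1)\}$, so (P) holds. For $h=(s,0,s,0,1)$ we have $F(th)=(0,s^3t^3)$. Taking small $s$ of either sign shows that $\theta_3(\varepsilon)<0$ for all $\varepsilon$, if the pieces are short arcs around $(0,\pm1)$. Hence $d$ is tangent for every $3$-realization.

The theorem of [7] does not apply, because $\mathcal Y$ contains opposite vectors. Moreover, every zero of $F$ is abnormal, so no regularity condition that produces normal zeros can apply either.

The last example shows that Theorem 3.2(c) is not an instance of a general genericity principle. Without (P), tangency may remain undecided for a set of values of $F^{(k)}[d]^k$ of positive measure.

**Example 3.3.** Let $X=\ell_2\times\mathbf R$, $\bar x=0$ and $d=(0,1)$. Take a sequence $\{\gamma_j\}_{j\ge1}$ dense in $[0,1]$, put $\epsilon_j=2^{-j-2}$, and define
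$$f(v)=\sum_j(1+\epsilon_j)v_j^4-\|v\|^4,\qquad F(v,x)=f(v)\Big(\|v\|^2,\ \sum_j\gamma_jv_j^2\Big)-ax^7(1,\gamma).$$
Here $a>0$, and $\gamma$ belongs to the set $[0,1]\setminus\bigcup_j(\gamma_j-\epsilon_j,\gamma_j+\epsilon_j)$, whose measure is at least $1/2$. The derivatives at $0$ of order less than $7$ do not depend on $(a,\gamma)$, and $\Lambda_r$ is the whole circle.

Suppose that $F(v,x)=0$ with $x>0$. Then $f(v)>0$, so $\hat v=v/\|v\|$ satisfies $(1+\epsilon_j)\hat v_j^2>1$ for some $j$. Also $\gamma=\sum_i\gamma_i\hat v_i^2$, whence $|\gamma-\gamma_j|\le1-\hat v_j^2<\epsilon_j$. This is impossible, and therefore $d\notin T_S(\bar x)$.

On the other hand, let $v$ be the $j$th basis vector multiplied by $(at^7/\epsilon_j)^{1/6}$. Then $F(v,t)=at^7(0,\gamma_j-\gamma)$. Pass to a subsequence along which $\gamma_j\to\gamma$, and choose $t=\tau_j$ with $\tau_{j+1}\le\tau_j/32$ and $\tau_j/\epsilon_j\to0$. Then $v/t\to0$. Formula (15), with $\langle x^*,(v,x)\rangle=x$ and $b_j=a(0,\gamma-\gamma_j)$, gives a $7$-realization for which $d$ is tangent.

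When (P) fails, Theorem 3.1 remains valid, but we do not obtain a classification of Taylor polynomials. We also do not claim that $m-1$ is the least possible index bound in that theorem.
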